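# The Cost of Globally Convergent Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural posterior estimation (NPE) is known to converge globally when the network is infinitely wide. That guarantee does not say what convergence costs, or whether NPE can efficiently solve a problem that defeats likelihood-based variational inference. We address both questions for sub-Gaussian signals observed in Gaussian noise and exponential families with bounded sufficient statistics. First, stochastic gradient descent (SGD) on a finite two-layer ReLU network matches the global optimum over all two-layer networks of polynomial size, at quasi-polynomial cost, for all but a small fraction of noise levels. The reason is that both are governed by low-degree polynomials. Second, we determine the cost of NPE in the spiked tensor model. Above the conjectured computational threshold, NPE recovers the exact posterior in polynomial time. In a range below it, NPE attains the exponent of the sum-of-squares and Kikuchi algorithms, and an unconditional lower bound shows that no two-layer network, however trained, has a better exponent. For tensors of high order, there are signal strengths at which NPE takes polynomial time while ELBO optimization with a stopping tolerance fails, for every variational family and despite stretched-exponentially many restarts.

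## 1 Introduction

Variational inference approximates a posterior $P(\Theta\mid X)$ by solving an optimization problem. Most methods maximize the evidence lower bound (ELBO). NPE (Papamakarios and Murray, 2016) instead uses simulated pairs $(\Theta,X)$ to fit a network $f$ that minimizes

$$
L_F(f)=\mathbb E_{P(X)}\,\mathrm{KL}\big[P(\Theta\mid X)\,\|\,Q(\Theta;f(X))\big]. \tag{1}
$$

McNamara, Loper and Regier (2024) proved that gradient flow on (1) converges globally when $Q$ is an exponential family and $f$ is an infinitely wide two-layer network. Their experiments suggested something further: NPE may be preferable to the ELBO even when the likelihood is available.

An asymptotic guarantee cannot settle that comparison, since exhaustive search also converges globally. Their theorem assumes that the minimizer of (1) lies in a certain reproducing kernel Hilbert space, and the required time and width depend on its unknown norm there. It leaves open which posteriors NPE can reach at a given cost. It also leaves open whether a small network with well-chosen features could do much better than the one SGD finds.

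This work answers these questions when $X\in\mathbb R^d$ is a signal plus Gaussian noise. We first show that any two-layer network of size $B$ is matched by a polynomial of degree $O(\log B)$ that sees slightly less noise (Section 3). We then show that SGD matches every such polynomial (Section 4). Together these give a global convergence theorem with finite width and finitely many simulations, both roughly $d^{O(\log B)}$. It requires no regularity of the minimizer of (1).

Section 5 applies this correspondence to the spiked tensor model with $n$ binary latent variables, odd order $k\ge5$, and signal strength $\lambda=n^{-k/4-\beta(k-2)/4}$. NPE recovers the posterior at polynomial cost if $\beta<0$. If $0<\beta<k/(k+2)$, the cost is $\exp(n^{\beta+o(1)})$, and this is optimal among two-layer networks. Thus a mean-field family, a generic network and plain SGD attain a tradeoff previously reached by algorithms designed for the model. We compare this with ELBO optimization in the same model.

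**Related work.** That gradient methods on wide networks learn polynomials is well known (Daniely, 2017; Allen-Zhu et al., 2019; Vempala and Wilmes, 2019). Our Lemma 2 is a version for unbounded inputs with both layers trained. The idea that Gaussian smoothing of a competitor yields low-degree approximations under concentration alone is due to Chandrasekaran et al. (2024), who study classifiers of low intrinsic dimension; see also Koehler and Wu (2025). We apply it neuron by neuron, with the smoothing supplied by the model's own noise. Abbe and Sandon (2020) show that SGD can emulate general learning algorithms, but with a specially built network and initialization.

The spiked tensor model is due to Montanari and Richard (2014). Local likelihood-based methods are believed to require $\lambda\gtrsim n^{-1/2}$ (Ben Arous et al., 2020). The subexponential tradeoff was obtained by Bhattiprolu et al. (2017) and Wein et al. (2019). Our polynomial estimator counts 2-regular hypergraphs, as in Li (2025). Existing low-degree estimation lower bounds concern polynomials under squared error (Schramm and Wein, 2022; Kunisky et al., 2024; Sohn and Wein, 2025; Tsirkas et al., 2026). Ours starts from the Schramm–Wein cumulant certificate and applies to networks under log loss. Earlier size lower bounds for two-layer networks, such as that of Eldan and Shamir (2016), concern the approximation of specially constructed functions.

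## 2 Background

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|Y\|_r=(\mathbb E|Y|^r)^{1/r}$. A vector-valued polynomial $g(x)=\sum_\alpha c_\alpha x^\alpha$ has coefficient norm $\|g\|_{\rm c}=(\sum_\alpha|c_\alpha|^2)^{1/2}$. The constants $C,c>0$ may change from line to line. They are absolute, except that in the tensor model they may depend on its fixed parameters.

### 2.1 The Objective and the Model

Let $Q(\Theta;\eta)$, $\eta\in\mathbb R^q$, have density $e^{-\ell(\theta,\eta)}$ with respect to a probability measure $Q_0$, where $\ell(\theta,\eta)=A(\eta)-\eta^\top T(\theta)$. Define

$$
L(f)=\mathbb E\,\ell(\Theta,f(X)),\qquad I=\mathbb E\,\mathrm{KL}[P(\Theta\mid X)\,\|\,Q_0].
$$

Then $L_F=L+I$ and $L(0)=0$. If $Q_0$ is the prior, $I$ is the mutual information and $-L(f)$ is the part of it that $f$ captures.

A random vector $Y$ is *$K$-sub-Gaussian*, with $K\ge1$, if $\|u^\top Y\|_r\le K\sqrt r$ for all unit vectors $u$ and all $r\ge2$. We use two conditions, and assume the first throughout.

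- **(C1)** $|T(\theta)|\le G/2$ for some $G\ge1$. Hence $\ell(\theta,\cdot)$ is convex and $G$-Lipschitz.
- **(C2)** The observation is $X_v=S+\sqrt v\,Z$, where $S$ is $K$-sub-Gaussian and $Z\sim\mathcal N(0,I_d)$ is independent of $(\Theta,S)$.

Condition (C1) covers von Mises, categorical and histogram families and their products. In (C2), the joint law of $(\Theta,S)$ is otherwise arbitrary, so nuisance variables and multimodal posteriors are allowed. We write $L_v$ and $I_v$ for $L$ and $I$ at noise level $v$.

### 2.2 Two-Layer Networks

Let $\sigma(t)=\max(t,0)$. A *network* is a function

$$
f(x)=c+\int\big[\sigma(u^\top x+b)-\sigma(b)\big]\,\mu(du,db),
$$

where $\mu$ is a finite $\mathbb R^q$-valued measure on $\mathbb S^{d-1}\times\mathbb R$. Its *size* under $X$ is the larger of $|\mathbb Ef(X)|$ and the total variation of $\mu$. For $c+\sum_ja_j\sigma(w_j^\top x+b_j)$, the total variation is at most $\sum_j|a_j||w_j|$. Polynomially many neurons with polynomially bounded weights therefore give polynomial size. The global optimum at size $B$ is

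$$
\mathrm{OPT}_v(B)=\inf\{L_v(f): f\text{ has size at most }B\text{ under }X_v\}.
$$

### 2.3 Stochastic Gradient Descent

We use the architecture and initialization of McNamara et al. (2024), applied to the input $\bar x=(x/\rho,1)$:

$$
f(x;\phi)=\frac1{\sqrt p}\sum_{j=1}^pa_j\,\sigma(w_j^\top\bar x),\qquad a_j(0)=0,\quad w_j(0)\overset{iid}\sim\mathcal N(0,I_{d+1}).
$$

Both layers are updated, with a fresh simulation $(\Theta^{(t)},X^{(t)})$ at each step:

$$
\phi(t+1)=\phi(t)-\gamma\,\nabla_\phi\,\ell\big(\Theta^{(t)},f(X^{(t)};\phi(t))\big). \tag{2}
$$

Here $\sigma'(0)=0$. The output $\hat f$ is the network at a uniformly random time in $\{0,\dots,N-1\}$. The *cost* is the largest of $p$, $N$ and the expected size of $\hat f$.

## 3 From Networks to Polynomials

The degree needed to approximate a ReLU grows polynomially with the inverse error. Direct approximation of a network of size $B$ would therefore use degree polynomial in $B$. Spending a small part of the observation noise reduces the degree to $O(\log B)$.

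**Lemma 1.** *Let $B,K\ge1$ and $\delta,\epsilon\in(0,1]$, and let $D\ge CK^2\delta^{-1}\log(2KB/\delta\epsilon)$ be an integer. Suppose that $\|u^\top X\|_r\le K\sqrt r$ for all unit $u$ and $2\le r\le2D+2$. Let $Z'$ be an independent standard Gaussian vector, and let $f$ have size at most $B$ under $X+\sqrt\delta Z'$. Then there is a polynomial $g$ of degree at most $D$ with $\|g\|_{\rm c}\le e^D$, $\|g(X)\|_2\le6KB$, and*

$$
\mathbb E\,\ell(\Theta,g(X))\le\mathbb E\,\ell\big(\Theta,f(X+\sqrt\delta Z')\big)+G\epsilon .
$$

The proof is in Appendix A. Averaging $f$ over $Z'$ cannot increase a convex loss. It also damps the high frequencies of every neuron exponentially, after which a short Taylor expansion suffices. Because the lemma makes no reference to training, it turns lower bounds for polynomials into lower bounds for all two-layer networks.

## 4 Global Optima at Finite Width

The reverse comparison is algorithmic.

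**Lemma 2.** *Let $X$ be $K$-sub-Gaussian, $D,R\ge1$ and $\epsilon\in(0,1]$. There are $\rho,\gamma,p,N$, depending only on $(d,K,G,D,R,\epsilon)$, such that $\mathbb EL(\hat f)\le L(g)+\epsilon$ for every polynomial $g$ of degree at most $D$ with $\|g\|_{\rm c}\le R$. The cost is at most*

$$
(RG/\epsilon)^C\,\big(2KdD\log(3RG/\epsilon)\big)^{CD}.
$$

Combining the two lemmas gives our first main result.

**Theorem 1.** *Assume (C1)–(C2). Let $B\ge1$ and $\delta,\epsilon\in(0,1]$, and put*

$$
D=\big\lceil CK^2\delta^{-1}\log(2KBG/\delta\epsilon)\big\rceil .
$$

*There are hyperparameters, depending only on $(d,K,G,B,\delta,\epsilon)$ and with cost at most $(dD)^{CD}$, such that the network $\hat f_v$ trained at any noise level $v\in[1,2]$ satisfies*

$$
\mathbb EL_v(\hat f_v)\le\mathrm{OPT}_{v+\delta}(B)+\epsilon . \tag{3}
$$

*Moreover,*

$$
\int_1^2\big(\mathbb EL_v(\hat f_v)-\mathrm{OPT}_v(B)\big)_+\,dv\le\epsilon+\delta I_1. \tag{4}
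$$

Both results are proved in Appendix B. In (4), SGD and its competitor face the same model. Take $\epsilon=\delta$. Then, outside a set of noise levels of measure $\sqrt\delta$, SGD comes within $\sqrt\delta\,(1+I_1)$ of the global optimum, while the information available is at most $I_1$.

For fixed $K$ and $\delta$, and $B,G$ polynomial in $d$, the cost is $d^{O(\log d)}$. The competitor may have any width and any features. Up to the stated error, no way of training a two-layer network can therefore save more than a quasi-polynomial factor over (2).

## 5 The Spiked Tensor Model

Fix an odd $k\ge5$. Let $\Theta$ be uniform on $\{\pm1\}^n$. For each $k$-subset $e$ of $[n]$, observe

$$
X_e=\lambda\Theta^e+Z_e,\qquad\Theta^e=\prod_{i\in e}\Theta_i,\qquad\lambda=n^{-k/4-\beta(k-2)/4}, \tag{5}
$$

with independent standard Gaussian noise. Thus $d=\binom nk$ and $S=(\lambda\Theta^e)_e$.

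The parameter $\beta\in(-1,1)$ is fixed. The value $\beta=-1$ is the threshold associated with local methods, $\beta=0$ is the conjectured threshold for polynomial time, and $\beta=1$ is the information-theoretic threshold. We use the mean-field family, with $Q_0$ the prior, $T(\theta)=\theta$ and $G=2\sqrt n$.

### 5.1 Matching Bounds for NPE

**Theorem 2.** *The following hold in model (5) for large $n$.*

*(a) If $\beta<k/(k+2)$, there are hyperparameters for which $\mathbb EL_F(\hat f)\le3/n$. The cost is $n^{O(1)}$ if $\beta<0$ and at most $\exp(n^{\beta+o(1)})$ if $\beta\ge0$.*

*(b) If $\beta>0$, every network $f$ of size at most $\exp(cn^\beta)$ satisfies $L_F(f)\ge L_F(0)-2\sqrt n$.*

In the range of part (a), the proof shows that the prior has $L_F(0)=n\log2-o(1)$. So for $0<\beta<k/(k+2)$ the exponent $\beta$ is exact. Every network with a smaller exponent captures a vanishing fraction of the information, while SGD at that exponent captures all of it. Part (b) uses no complexity assumption.

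For part (a), Appendix C constructs an unbiased polynomial estimator of each $\Theta_i$ and applies Lemma 2. For part (b), Lemma 1 reduces the problem to polynomials. A lower bound on squared error would not finish the proof, because a polynomial with the right sign and a highly variable magnitude can have small log loss. Appendix D therefore constructs a uniformly small random variable that low-degree polynomials of $X$ can barely distinguish from $\Theta_i$.

### 5.2 Comparison with the ELBO

Up to a constant depending only on $x$, the ELBO of a distribution $Q$ on $\{\pm1\}^n$ is

$$
\lambda\sum_ex_e\,\mathbb E_Q\theta^e-\mathrm{KL}[Q\,\|\,Q_0]. \tag{6}
$$

For the mean-field family this equals $-|\eta|^2/2+O(|\eta|^4)$ near zero, for every $x$. If the negative of (6) replaces the loss in (2), the network consequently never moves from the prior.

For a single observation, richer families and other initializations do not repair this. Call a randomized procedure *likelihood-based* if it sees $x$ only through *evaluations* of adaptively chosen linear functionals. One evaluation gives a log-likelihood up to its constant, a value of (6) for any $Q$, or a partial derivative of (6).

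The procedure has *patience* $b\ge0$ if it checks the ELBO of its iterate initially and at least once every $n^b$ evaluations, and stops when the gain since the previous check is below $n^{-b}$. It then outputs some $\hat m\in[-1,1]^n$, such as the variational mean.

**Proposition 1.** *Suppose that $8b<(k-2)(1+3\beta)$. There is $c>0$ such that, for large $n$, every likelihood-based procedure with patience $b$ satisfies*

$$
\mathbb P\big(|\hat m^\top\Theta|\ge n^{3/4}\big)\le\exp(-n^c).
$$

The proof, in Appendix E, is a change-of-measure argument of the kind used for query lower bounds by Simchowitz et al. (2018). Query complexity for spherical tensor PCA is studied in arXiv:2612.43030.

Given any $b$, take $\beta=-1/6$ and $k>16b+2$. NPE then recovers the posterior in polynomial time. In contrast, with high probability all of $\exp(n^c/2)$ ELBO runs with patience $b$ stop at points nearly orthogonal to $\Theta$, whatever their family, optimizer and data-independent initialization.

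## 6 Discussion

Under (C1)–(C2), the reach of two-layer NPE is described by low-degree polynomials. SGD attains what they attain, and no two-layer network attains much more. In the spiked tensor model this gives the exact exponent of the cost. It also gives a setting in which the advantage of likelihood-free inference observed by McNamara et al. (2024) can be proved.

The results have limits. Theorem 1 is exponential in $K^2$, so it is informative when the signal is moderate in each fixed direction, although its total energy may be of order $d$. It needs bounded sufficient statistics, and either a small change in the noise level or an average over it. The polynomial in Theorem 2(a) has large degree, and we have no matching upper bound for $\beta\ge k/(k+2)$. The lower bound does not cover deeper networks. Finally, Section 5.2 does not cover ELBO runs of unlimited patience or amortized ELBO training from large random weights.

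## Appendix A: From Networks to Polynomials

We first record three standard facts used in the appendices.

**(F1) Hermite polynomials.** For a standard Gaussian vector $\xi$, the monic Hermite polynomials $\mathrm{He}_\alpha$ are orthogonal and $\mathbb E\,\mathrm{He}_\alpha(\xi)^2=\alpha!$. Their generating function is $\sum_\alpha y^\alpha\mathrm{He}_\alpha(x)/\alpha!=e^{y^\top x-|y|^2/2}$. For polynomial $F$, $\mathbb E[\mathrm{He}_\alpha(\xi)F(\xi)]=\mathbb E\,\partial^\alpha F(\xi)$.

**(F2) Hypercontractivity** (O'Donnell, 2014). If $F$ is a polynomial of degree at most $j$ in independent standard Gaussians, or in independent uniform signs, then $\|F\|_r\le(r-1)^{j/2}\|F\|_2$ for $r\ge2$. Minkowski's inequality extends this to vector-valued $F$.

**(F3) The configuration model** (Bollobás, 1980; Wormald, 1981). Give each of $D$ vertices between $3$ and $k$ half-edges, with an even total, and match the half-edges uniformly. For $D\ge D_0(k)$, the resulting multigraph is simple and connected with probability at least $c(k)>0$.

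**Proof of Lemma 1.** Put $f^\delta(x)=\mathbb Ef(x+\sqrt\delta Z')$. This is the network obtained by convolving $\mu$ in the variable $b$ with $\mathcal N(0,\delta)$. Convolution does not increase total variation, and $\mathbb Ef^\delta(X)=\mathbb Ef(X+\sqrt\delta Z')$. So $f^\delta$ has size at most $B$ under $X$. By Jensen's inequality,

$$
\mathbb E\,\ell(\Theta,f^\delta(X))\le\mathbb E\,\ell\big(\Theta,f(X+\sqrt\delta Z')\big). \tag{7}
$$

Let $s$ be the convolution of $\sigma$ with $\mathcal N(0,\delta)$, so that

$$
f^\delta(x)=f^\delta(0)+\int[s(u^\top x+b)-s(b)]\,d\mu .
$$

We have $0\le s'\le1$, and $s''$ is the $\mathcal N(0,\delta)$ density. Integrating its Fourier representation twice gives

$$
s(b+y)-s(b)=s'(b)y+\frac1{2\pi}\int e^{i\omega b-\delta\omega^2/2}\,\frac{e^{i\omega y}-1-i\omega y}{(i\omega)^2}\,d\omega .
$$

Set $\Omega=\sqrt D/(12K)\ge1$. Define the polynomial $g_b(y)$ by restricting the integral to $|\omega|\le\Omega$ and replacing the numerator by $\sum_{j=2}^D(i\omega y)^j/j!$. It is real by symmetry in $\omega$. The fraction has modulus at most $y^2/2$. The Gaussian tail bound and Taylor's theorem therefore give

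$$
|s(b+y)-s(b)-g_b(y)|\le\delta^{-1/2}\Big(y^2e^{-\delta\Omega^2/2}+\frac{(\Omega|y|)^{D+1}}{(D+1)!}\Big).
$$

For $y=u^\top X$, the moment assumption gives $\|y^2\|_2\le4K^2$ and

$$
\frac{\Omega^{D+1}\|y^{D+1}\|_2}{(D+1)!}\le\Big(\frac{e\sqrt2\,K\Omega}{\sqrt{D+1}}\Big)^{D+1}\le e^{-D}.
$$

Hence $g(x)=f^\delta(0)+\int g_b(u^\top x)\,d\mu$ satisfies

$$
\|g(X)-f^\delta(X)\|_2\le B\delta^{-1/2}\big(4K^2e^{-\delta D/(288K^2)}+e^{-D}\big)\le\epsilon .
$$

With (7) and the Lipschitz property of $\ell$, this proves the loss bound.

Next, $\|f^\delta(X)-f^\delta(0)\|_2\le\sqrt2KB$. It follows that $|f^\delta(0)|\le3KB$ and $\|g(X)\|_2\le6KB$. The coefficient of $y^j$ in $g_b$ has modulus at most $\delta^{-1/2}\Omega^j/j!$, and $\|(u^\top x)^j\|_{\rm c}\le\sqrt{j!}$. By Cauchy–Schwarz, $\sum_j\Omega^j/\sqrt{j!}\le\sqrt2e^{\Omega^2}$. Thus

$$
\|g\|_{\rm c}\le3KB+\sqrt2B\delta^{-1/2}e^{D/144}\le e^D.\qquad\square
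$$

## Appendix B: Analysis of Stochastic Gradient Descent

**Proof of Lemma 2.** We represent $g$ with random features, bound the movement of the features, and then apply a regret bound to the output layer.

*Representation.* Write $w=(\xi,b)\sim\mathcal N(0,I_{d+1})$, independent of $X$, and let $Y=\xi^\top X$. Conditioning on $\xi$ gives $\|Y\|_r\le Kr\sqrt d$ for $r\ge2$. Set

$$
m=2D+\lceil2\log(16RG/\epsilon)\rceil,\qquad\rho=e\,(2mK\sqrt d)^2,
$$

so that $\|Y\|_{2m}\le\sqrt{\rho/e}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\kappa_j(t)=t^j\chi(t)$. Then $|\kappa_j''|\le C4^j$, and integration by parts gives $\kappa_j(t)=\int\kappa_j''(-b)\sigma(t+b)\,db$. With $\varphi$ the standard normal density and $g=\sum c_\alpha x^\alpha$, define

$$
\Psi_j(\xi)=\sum_{|\alpha|=j}c_\alpha\mathrm{He}_\alpha(\xi),\qquad\psi(w)=\sum_{j=0}^D\frac{\rho^j}{j!}\,\Psi_j(\xi)\,\frac{\kappa_j''(-b)}{\varphi(b)} .
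$$

By (F1), $\|\Psi_j\|_2\le R\sqrt{j!}$. By (F2), $\|\psi\|_4\le\Lambda:=CR\rho^D$. Furthermore,

$$
\bar g(x):=\mathbb E_w[\psi(w)\sigma(w^\top\bar x)]=\sum_{j=0}^D\frac1{j!}\,\mathbb E_\xi\big[\Psi_j(\xi)(\xi^\top x)^j\chi(\xi^\top x/\rho)\big].
$$

Without the factor $\chi$, the last sum equals $g(x)$ by (F1). By Cauchy–Schwarz and $m\ge2D$,

$$
\|g(X)-\bar g(X)\|_2\le\sum_{j=0}^D\frac R{\sqrt{j!}}\,\|Y^j\mathbf 1_{|Y|>\rho}\|_2\le4R\rho^{D-m}\|Y\|_{2m}^m\le4Re^{-m/2}\le\frac\epsilon{4G}. \tag{8}
$$

Let $h_t(x)=p^{-1/2}(\sigma(w_j(t)^\top\bar x))_{j\le p}$, so that $f(x;\phi(t))=a(t)h_t(x)$. Let $a^*$ have columns $\psi(w_j(0))/\sqrt p$. Then $\|a^*\|_2\le\Lambda$. The vector $a^*h_0(x)$ is an average of $p$ independent terms with mean $\bar g(x)$. Since $\|w^\top\bar X\|_4\le3$,

$$
\|a^*h_0(X)-\bar g(X)\|_2\le3\Lambda/\sqrt p. \tag{9}
$$

*Movement of the features.* Choose

$$
N=\lceil(8G\Lambda/\epsilon)^2\rceil,\qquad\gamma=\frac\Lambda{2G\sqrt N},\qquad p=\big\lceil(12G\Lambda/\epsilon)^2+2G\Lambda^3N/\epsilon\big\rceil .
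$$

We have $\mathbb E|\bar X|^2\le2$ and $\|h_0(X)\|_2\le1$. Put $\Delta_t=\|w(t)-w(0)\|_2$. Because $\sigma$ is 1-Lipschitz and $X^{(t)}$ is independent of the past,

$$
\|h_t(X^{(t)})-h_0(X^{(t)})\|_2\le\sqrt{2/p}\,\Delta_t .
$$

The update (2) similarly gives

$$
\|a(t+1)\|_2\le\|a(t)\|_2+\gamma G\|h_t(X^{(t)})\|_2,\qquad\Delta_{t+1}\le\Delta_t+\gamma G\sqrt{2/p}\,\|a(t)\|_2 .
$$

By induction, for all $t\le N$,

$$
\|h_t(X^{(t)})\|_2\le2,\qquad\|a(t)\|_2\le2\gamma Gt,\qquad\sqrt{2/p}\,\Delta_t\le\frac{2\gamma^2G^2t^2}p\le\frac{\Lambda^2N}{2p}\le1. \tag{10}
$$

*Regret.* At step $t$, the output layer takes a gradient step on the convex function $a\mapsto\ell(\Theta^{(t)},ah_t(X^{(t)}))$. By (10), this gradient has mean square at most $4G^2$. Expand $|a(t+1)-a^*|^2$, use convexity, sum over $t$ and take expectations. The result is

$$
\mathbb EL(\hat f)\le\frac1N\sum_{t<N}\mathbb EL(a^*h_t)+\frac{\Lambda^2}{2\gamma N}+2\gamma G^2 .
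$$

The last two terms sum to $2G\Lambda/\sqrt N\le\epsilon/4$. By (8)–(10) and Cauchy–Schwarz,

$$
\mathbb EL(a^*h_t)\le L(g)+\frac\epsilon4+\frac{3G\Lambda}{\sqrt p}+\frac{G\Lambda^3N}{2p}\le L(g)+\frac{3\epsilon}4 .
$$

This proves the loss bound.

The total variation of an iterate is at most $|a(t)||w(t)|/\sqrt p$, and its mean has norm at most $|a(t)|\,\mathbb E_X|h_t(X)|$. By (10), its expected size is at most $C\Lambda\sqrt{Nd}$. Substituting the values of $\Lambda$ and $\rho$ gives the stated cost. $\square$

**Proof of Theorem 1.** For $v\le3$, the vector $X_v$ is $3K$-sub-Gaussian. The pair $(\Theta,X_v+\sqrt\delta Z')$ has the law of $(\Theta,X_{v+\delta})$. Apply Lemma 1 with accuracy $\epsilon/(2G)$ to any network of size at most $B$ under $X_{v+\delta}$. Then apply Lemma 2 with $R=e^D$ and accuracy $\epsilon/2$. This gives (3). Since $K\le D$ and $G/\epsilon\le e^D$, the cost is at most $(dD)^{CD}$.

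The argument for (7) shows that $\mathrm{OPT}_v(B)$ is nondecreasing in $v$. Its values for $v\in[1,3]$ lie in $[-I_1,0]$. By (3), the integral in (4) is therefore at most

$$
\epsilon+\int_2^{2+\delta}\mathrm{OPT}_v(B)\,dv-\int_1^{1+\delta}\mathrm{OPT}_v(B)\,dv\le\epsilon+\delta I_1.\qquad\square
$$

## Appendix C: Recovering the Tensor Posterior

In this appendix and the next, put $\Gamma_s=\lambda^2n^{k/2}s^{k/2-1}$. In model (5) this equals $(s/n^\beta)^{k/2-1}$. The loss is

$$
\ell(\theta,\eta)=\sum_i(\log\cosh\eta_i-\theta_i\eta_i)=\sum_i\log(1+e^{-2\theta_i\eta_i})-n\log2 .
$$

**Proof of Theorem 2(a).** If $\beta<0$, put $a=-\beta$ and let $D$ be a constant odd integer at least $\max(D_0,1/a)$. If $\beta\ge0$, fix $a>0$ with $\beta+a<k/(k+2)$ and let $D$ be the least odd integer above $n^{\beta+a}$. In both cases, for large $n$,

$$
\Gamma_D\ge n^a,\qquad aD\ge1,\qquad D_0\le D\le n^{k/(k+2)}. \tag{11}
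$$

*The estimator.* Fix $i\in[n]$. Take an array of $D$ rows with $k$ slots each, together with one extra point $*$. Match these $kD+1$ points uniformly at random. Give the pair containing $*$ the label $i$, and give the other pairs distinct uniformly random labels from $[n]\setminus\{i\}$.

The pairs not containing $*$ form a multigraph on the rows. Call the array *good* if this multigraph is simple and connected. By (F3), applied after conditioning on the partner of $*$, this has probability at least $c$.

The rows of a good array form a set $\mathcal A$ of $D$ distinct $k$-subsets of $[n]$. Label $i$ occurs once and every other label used occurs twice, so $\prod_{e\in\mathcal A}\Theta^e=\Theta_i$. With $\mathcal A$ drawn conditionally on being good, define

$$
g_i(x)=\lambda^{-D}\,\mathbb E_{\mathcal A}\prod_{e\in\mathcal A}x_e .
$$

Then $\|g_i\|_{\rm c}\le\lambda^{-D}$. The variables $\tilde Z_e=\Theta^eZ_e$ are independent standard Gaussians, and

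$$
\Theta_ig_i(X)=1+\sum_{s=1}^DF_s,\qquad F_s=\lambda^{-s}\sum_{|J|=s}\mathbb P(J\subseteq\mathcal A)\prod_{e\in J}\tilde Z_e .
$$

*Second moments.* The quantity $\lambda^{2s}\|F_s\|_2^2$ is the expected number of $s$-element subsets common to two independent copies of $\mathcal A$. Choose the rows in each array and the correspondence between their slots. By symmetry,

$$
\|F_s\|_2^2\le C\lambda^{-2s}\,\frac{D^{2s}(k!)^s}{s!}\,\pi_s,
$$

where $\pi_s$ is the probability that two independent unconditioned arrays are both good and have the same labels, slot by slot, in their first $s$ rows.

On this event, the two matchings have the same pairs within the $ks+1$ points formed by those rows and $*$. Let $j$ be the number of such pairs. If $s<D$, connectivity forces some slot to be matched outside, so $2j\le ks$. If $s=D$, then $2j=ks+1$. We use three bounds.

- There are at most $2^{ks+1}(ks)^j$ choices of the $j$ pairs.
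- Each choice occurs in one matching with probability $\prod_{l<j}(kD-2l)^{-1}\le(6/kD)^j$. Indeed, with $h=(kD+1)/2$, the geometric mean of the $j$ largest of $1,3,\dots,kD$ is at least $(h!)^{1/h}\ge h/e$.
- Given the matchings, the $s$ rows carry $ks-j$ distinct labels other than $i$. These agree with probability at most $(2/n)^{ks-j}$, since $kD\le n/2$.

Summing over $j$ gives $\pi_s\le C^sn^{-ks}\max_j(ns/D^2)^j$. Therefore

$$
\|F_s\|_2^2\le n^{\frac12\mathbf 1_{s=D}}\,C^s\max\Big\{\frac{D^2}{\lambda^2n^k},\ \frac{D^{2-k}s^{k/2-1}}{\lambda^2n^{k/2}}\Big\}^s .
$$

The first entry of the maximum is $D^{k/2+1}n^{-k/2}/\Gamma_D$, which is at most $1/\Gamma_D$ by (11). The second is at most $1/\Gamma_D$ because $s\le D$. Also $\sqrt n\le\Gamma_D^{D/2}$ by (11). Hence $\|F_s\|_2^2\le(Cn^{-a/2})^s$ for every $s$. By (F2), for each fixed $r\ge2$,

$$
\|\Theta_ig_i(X)-1\|_r\le C_r\,n^{-a/4}.
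$$

*The loss.* Considering $t\ge1/2$ and $t<1/2$ separately shows that

$$
\log(1+e^{-4t\log n})\le n^{-2}+3\log n\,(2|t-1|)^r .
$$

Take $t=\Theta_ig_i(X)$ and $r=12/a$. For large $n$, the polynomial $g=2\log n\,(g_i)_{i\le n}$ then satisfies $L(g)+n\log2\le2/n$.

We have $\|g\|_{\rm c}\le n^{CD}$, and $X$ is $(1+\lambda\sqrt d)$-sub-Gaussian. Lemma 2 with $\epsilon=1/n$ gives $\mathbb EL(\hat f)+n\log2\le3/n$ at cost $n^{CD}$. Since $I\le n\log2$, we obtain $\mathbb EL_F(\hat f)\le3/n$. Since $L_F\ge0$, we also obtain $L_F(0)=I\ge n\log2-3/n$.

For $\beta<0$, the degree $D$ is constant. For $\beta\ge0$, the constant $a$ can be taken arbitrarily small. This gives the stated costs. $\square$

## Appendix D: The Lower Bound for Networks

**Lemma 3.** *Consider the tensor model with arbitrary $\lambda>0$. There is $c_0=c_0(k)>0$ such that, if $\Gamma_D\le c_0$, every polynomial $g$ of degree at most $D$ satisfies*

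$$
L(g)\ge-\sqrt n-n^{1/4}e^{-D}\|g(X)\|_2 .
$$

**Proof.** Fix $i$. We replace $\Theta_i$ by a small function of the noise.

*The certificate.* Define the power series

$$
\Phi(y)=\mathbb Ee^{y^\top S},\qquad\tilde\Phi(y)=\mathbb E\,\Theta_ie^{y^\top S},\qquad U=\tilde\Phi/\Phi=\sum_\alpha u_\alpha y^\alpha .
$$

Subscripts on these series denote homogeneous parts, so $\Phi_0=1$ and $\tilde\Phi_0=0$. Put $W_s=\sum_{|\alpha|=s}u_\alpha\mathrm{He}_\alpha(Z)$ and $W=\sum_{s=1}^DW_s$. By (F1) and the independence of $S$ and $Z$,

$$
\mathbb E\big[\Theta_ie^{y^\top X-|y|^2/2}\big]=\tilde\Phi(y),\qquad\mathbb E\big[We^{y^\top X-|y|^2/2}\big]=\Phi(y)\sum_{s\le D}U_s(y).
$$

The right sides agree through degree $D$. Comparing coefficients, and using that Hermite polynomials form a basis, gives

$$
\mathbb E[\Theta_ig_i(X)]=\mathbb E[Wg_i(X)]. \tag{12}
$$

*Second moments.* Define $\|\sum c_\alpha y^\alpha\|_*^2=\sum\alpha!\,c_\alpha^2$, so that $\|W_s\|_2=\|U_s\|_*$. With an independent copy $(\Theta',S')$,

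$$
\|\Phi_j\|_*^2=\frac{\mathbb E(S^\top S')^j}{j!},\qquad\|\tilde\Phi_j\|_*^2=\frac{\mathbb E\,\Theta_i\Theta_i'(S^\top S')^j}{j!}.
$$

Let $\zeta_l=\Theta_l\Theta_l'$ and $H=\sum_l\zeta_l$. Then $S^\top S'=\lambda^2\sum_e\zeta^e$. Every monomial in the independent signs $\zeta_l$ has nonnegative mean. The two expectations are therefore at most $\lambda^{2j}\mathbb EH^{kj}$ and

$$
\lambda^{2j}\,\mathbb E\zeta_iH^{kj}=\lambda^{2j}n^{-1}\,\mathbb EH^{kj+1},
$$

respectively. Using $\mathbb E|H|^r\le(rn)^{r/2}$, we get

$$
\|\Phi_j\|_*^2\le(C\Gamma_j)^j,\qquad\|\tilde\Phi_j\|_*^2\le n^{-1/2}(C\Gamma_j)^j. \tag{13}
$$

If $F$ is homogeneous of degree $j$, then $\|F\|_*^2/j!$ is the squared Frobenius norm of its symmetric coefficient tensor. Symmetrization does not increase that norm. So for homogeneous $F_l$ of positive degrees $j_l$ summing to $s$,

$$
\Big\|\prod_lF_l\Big\|_*^2\le\frac{s!}{\prod_lj_l!}\prod_l\|F_l\|_*^2\le\prod_l\Big(\frac{es}{j_l}\Big)^{j_l}\|F_l\|_*^2. \tag{14}
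$$

Because $k/2-1\ge1$, we also have

$$
(s/j)\,\Gamma_j\le\Gamma_s\qquad\text{for }j\le s. \tag{15}
$$

Expanding $1/\Phi$ as a geometric series writes $U_s$ as a signed sum of products $\tilde\Phi_{j_0}\Phi_{j_1}\cdots\Phi_{j_m}$, one for each of the $2^{s-1}$ compositions of $s$. By (13)–(15),

$$
\|W_s\|_2\le n^{-1/4}(C\Gamma_s)^{s/2}.
$$

*Truncation.* Apply (F2) with the degree-dependent exponent $r=2D/s\ge2$, and use (15) again. With $\tau_s=2^{-s}n^{-1/4}$ and $c_0$ small enough,

$$
\|W_s\|_r\le n^{-1/4}(2C\Gamma_D)^{s/2}\le\tau_se^{-s}.
$$

Consequently,

$$
\mathbb E\big[W_s^2\mathbf 1_{|W_s|>\tau_s}\big]\le\tau_s^{2-r}\|W_s\|_r^r\le\tau_s^2e^{-2D}.
$$

Thus $\tilde W=\sum_sW_s\mathbf 1_{|W_s|\le\tau_s}$ satisfies $|\tilde W|\le n^{-1/4}$ and $\|W-\tilde W\|_2\le n^{-1/4}e^{-D}$.

For $|m|\le1$, the supremum of $m\eta-\log\cosh\eta$ over $\eta$ is the KL divergence of a random sign with mean $m$ from a uniform sign. This is at most their $\chi^2$-divergence, which is $m^2$. By (12),

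$$
\mathbb E[\log\cosh g_i-\Theta_ig_i]=\mathbb E[\log\cosh g_i-\tilde Wg_i]-\mathbb E[(W-\tilde W)g_i]\ge-n^{-1/2}-n^{-1/4}e^{-D}\|g_i(X)\|_2 .
$$

Summing over $i$ and applying Cauchy–Schwarz proves the lemma. $\square$

**Proof of Theorem 2(b).** Write $X=X'+Z'/\sqrt2$, where $X'=S+Z''/\sqrt2$ and $Z',Z''$ are independent standard Gaussian vectors. Let $D=\lfloor c_1n^\beta\rfloor$, where $0<c_1\le1/4$ and $2c_1^{k/2-1}\le c_0$.

For unit $u$, the variable $u^\top S$ is a degree-$k$ polynomial in $\Theta$ with $L^2$ norm $\lambda$. For $2\le r\le2D+2\le n^\beta$, (F2) gives

$$
\|u^\top S\|_r\le\lambda r^{k/2}\le n^{-k(1-\beta)/4}\sqrt r\le\sqrt r .
$$

Lemma 1 therefore applies to $X'$ with $K=2$, $\delta=1/2$, $\epsilon=1/n$ and $B=\exp(cn^\beta)$, provided $c$ is small relative to $c_1$. It gives a polynomial $g$ of degree at most $D$ with $\|g(X')\|_2\le12B$ and

$$
\mathbb E\,\ell(\Theta,g(X'))\le L(f)+2/\sqrt n .
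$$

The vector $\sqrt2X'$ follows the tensor model with signal strength $\sqrt2\lambda$, for which $\Gamma_D\le c_0$. By Lemma 3,

$$
L_F(f)-L_F(0)=L(f)\ge-\sqrt n-12n^{1/4}Be^{-D}-2/\sqrt n\ge-2\sqrt n
$$

for large $n$. $\square$

## Appendix E: Likelihood-Based Optimization

**Proof of Proposition 1.** Let $\mathbb P_0$ be the law under which $\Theta$ is still uniform but $X=Z$.

*Halting under pure noise.* By a union bound, $\max_\theta|\sum_eZ_e\theta^e|\le2\sqrt{dn}$ except with probability $2e^{-n}$. On this event, all values of (6) lie in an interval of length at most

$$
4\lambda\sqrt{dn}+n\le5\lambda n^{(k+1)/2}.
$$

The procedure then stops within $M=\lceil8\lambda n^{(k+1)/2+2b}\rceil$ evaluations. By hypothesis, there is $a\in(0,1]$ such that, for large $n$,

$$
\lambda^2M\le9n^{2b-(k-2)(1+3\beta)/4}\le n^{-a}.
$$

*The exceptional event.* By Gram–Schmidt, we may take the answers to be $y_t=u_t^\top X$ with orthonormal $u_t$. Set $u_t=0$ for redundant evaluations and after stopping. Put $\mu_t=u_t^\top S$. Let $E$ be the event that at least one of the following occurs:

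1. $\sum_{t\le M}\mu_t^2>1$;
2. the procedure has not stopped after $M$ evaluations;
3. it has stopped by then, and $|\hat m^\top\Theta|\ge n^{3/4}$.

Under $\mathbb P_0$, the whole run is independent of $\Theta$. Given the run, $(\mu_t)_{t\le M}$ is a vector-valued polynomial of degree $k$ in $\Theta$. Its mean square is at most $\lambda^2M$, because $\mathbb ESS^\top=\lambda^2I_d$. By (F2) with $r=n^{a/k}/e$, the first event has probability at most $(r^kn^{-a})^{r/2}=e^{-kr/2}$. The second has probability at most $2e^{-n}$. The third has probability at most $2e^{-\sqrt n/2}$ by Hoeffding's inequality. Hence $\mathbb P_0(E)\le\exp(-cn^{a/k})$.

*Change of measure.* Consider the filtration generated by $\Theta$, the procedure's random seed and the successive answers. Each $\mu_t$ is predictable. Let $\tau$ be the largest $t\le M$ with $\sum_{s\le t}\mu_s^2\le1$. Then $\tau$ is a stopping time. The event $E$ is determined at time $\tau$, since it holds whenever $\tau<M$.

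The likelihood ratio of the true model to $\mathbb P_0$ at time $\tau$ is

$$
\mathcal L=\exp\sum_{t\le\tau}\big(\mu_ty_t-\mu_t^2/2\big).
$$

We have $\mathcal L^2\le e\cdot\exp\sum_{t\le\tau}(2\mu_ty_t-2\mu_t^2)$, and the last exponential is a stopped martingale of mean one under $\mathbb P_0$. So $\mathbb E_0\mathcal L^2\le e$. By Cauchy–Schwarz, $\mathbb P(E)\le(e\,\mathbb P_0(E))^{1/2}$. The event in the proposition is contained in $E$, which completes the proof. $\square$
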